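\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{define}{Definition}

\def\F{\mathbb{F}_2}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\e{\mathbf{e}}
\DeclareMathOperator{\ent}{ent}

\title{The Sparsity Exponent of Time-Invariant\\ Anytime Reliable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stabilizing an unstable plant over a noisy link calls for a causal code whose error probability falls exponentially with the decoding delay. Sukhavasi and Hassibi obtained such anytime reliable codes from random block Toeplitz parity check matrices, in which each check involves a constant fraction of the entire past. We ask how sparse such a matrix can be. Consider binary codes with $k$ message bits and $n$ code bits per time step, used over a binary-input symmetric memoryless channel with capacity strictly between $k/n$ and $1$. We prove that the number of ones in the first $d$ blocks must be at least of order $d^{1/(n-k)}$, and that $O(d^{1/(n-k)+\epsilon})$ ones suffice for every $\epsilon>0$. More generally, the $n-k$ rows can be given $O(d^{\sigma_i})$ ones each if the positive numbers $\sigma_i$ sum to more than one, and cannot if they sum to less. The codes are obtained by random selection and decoded by maximum likelihood. The reliability exponent that we guarantee is positive but small.
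\end{abstract}

\section{Introduction}
An unstable plant amplifies an uncorrected estimation error exponentially fast. If its measurements cross a noisy channel, old decoding errors must therefore disappear exponentially fast as well. Sahai and Mitter \cite{Sahai} formalized this requirement as anytime reliability, and the tree codes of Schulman \cite{Schulman} meet it. Sukhavasi and Hassibi \cite{SH} showed that it can be met by a code that is linear and time invariant. Their parity check matrix is block Toeplitz with independent Bernoulli($p$) entries.

Such a code is a recursive binary filter, and the ones of the matrix are its taps. The taps determine the degrees in the Tanner graph and the number of past bits that enter each parity bit or syndrome. In the ensemble of \cite{SH}, the number of taps at delays below $d$ is proportional to $d$. It is remarked there that a smaller $p$ gives a sparser matrix, with a trade-off in rate and exponent. This changes only the constant of proportionality. We ask for the smallest possible \emph{order of growth}.

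To our knowledge, no time-invariant anytime reliable code with $o(d)$ taps was known. The later work \cite{SH2,Khina} improves the rates and the decoders, and uses dense ensembles. The LDPC convolutional codes of \cite{Dossel,Tarable} have sparse blocks, but their degrees increase linearly with the delay, and the analysis in \cite{Tarable} finds this increase necessary within that class. Asymptotically good tree codes have recently been constructed explicitly \cite{DO,Wang}. Those constructions depend on the binary expansion of the time index and are not Toeplitz.

The closest results concern quasi-cyclic block codes. MacKay and Davey \cite{MD} and Smarandache and Vontobel \cite{SV} used determinants to bound the minimum distance by the weights of the circulants. Kasai \cite{Kasai} shows that, for full arrays of circulant permutations, the bound is attained by large circulants. The distance there is a constant. Panteleev and Kalachev \cite{PK} obtain linear distance with bounded weights by letting the number of rows of circulants grow with the length. In our problem the number of rows is fixed, and one matrix must have linear distance at all delays.

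We prove three things. 1. Over a noisy channel, the product of the tap counts of the $n-k$ rows must grow linearly in $d$. This is a short adaptation of the determinant bound. 2. Our main result is that this condition is sufficient up to an arbitrarily small power of $d$, for every $n$ and $k$ and every binary-input symmetric channel with capacity above $k/n$. The sparsity exponent is thus $1/(n-k)$, however small the gap to capacity. 3. At a fixed rate below capacity and for any $\sigma>0$, codes with $O(d^\sigma)$ taps have a reliability per time step that is proportional to $n$, once $n$ is large.

Section \ref{sec: setup} gives the definitions and Section \ref{sec: results} states the results. Section \ref{sec: lattice} proves a density property of one random parity check on a multidimensional lattice, which is the main technical step. The codes are constructed in Section \ref{sec: construction}, and their error probability is bounded in Section \ref{sec: reliability}.

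\section{Problem Setup}
\label{sec: setup}
The following conventions are used throughout.
\begin{enumerate}
\item Intervals consist of integers. A \emph{box} is a product of finite intervals. Its \emph{corners} are the points whose coordinates are all endpoints.
\item Logarithms are to base $2$, and $\ent(\cdot)$ is the binary entropy function.
\item $u\cdot v$ is the inner product of $u,v\in\F^n$.
\item $1\le k<n$, $R=k/n$ and $r=n-k$.
\end{enumerate}

\begin{define}[Time-invariant code]
Let $H_0,H_1,\ldots\in\F^{r\times n}$, with $H_0$ of rank $r$. A codeword is a sequence $c_t\in\F^n$, with $c_t=0$ for $t<0$, such that
\begin{align}
\label{eq: checks}
\sum_{\tau\ge0}H_\tau c_{t-\tau}=0\quad\text{for all }t.
\end{align}
\end{define}
These are the Toeplitz codes of \cite{SH}, indexed from zero. To encode, fix $r$ columns on which $H_0$ is invertible, put the message $b_t\in\F^k$ in the other $k$ positions of $c_t$, and solve \eqref{eq: checks}. We write $\C_d$ for the space of initial segments $(c_0,\ldots,c_{d-1})$ of codewords. The \emph{column distance} $w(d)$ is the least number of times $t<d$ with $c_t\ne0$, over all codewords with $c_0\neq0$.

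\begin{define}[Tap counts]
Let $h_i(\tau)\in\F^n$ be row $i$ of $H_\tau$. We denote by $s_i(d)$ the total number of ones in $h_i(0),\ldots,h_i(d-1)$, and put $s(d)=\sum_{i=1}^r s_i(d)$.
\end{define}

A \emph{channel} will always be memoryless, binary-input and symmetric. That is, its two output densities $p_0,p_1$ are exchanged by a measure-preserving involution of the output alphabet. There is no feedback. The capacity is $C$ and the Bhattacharyya parameter is $\zeta=\int\sqrt{p_0p_1}$. The conditions $0<C<1$ and $0<\zeta<1$ are equivalent.

At time $t$ the decoder estimates $b_0,\ldots,b_t$. Let $P^e_{t,d}$ be the probability that the earliest wrong estimate is that of $b_{t-d+1}$, maximized over message sequences.

\begin{define}[Anytime reliability]
A code and decoder are $(R,\beta)$-anytime reliable, where $\beta>0$, if for some $\eta$
\begin{align}
\label{eq: anytime}
P^e_{t,d}\le\eta2^{-n\beta d}\quad\text{whenever }1\le d\le t+1.
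\end{align}
\end{define}
Since $\eta$ can be enlarged, it is enough to verify \eqref{eq: anytime} for all $d$ beyond a fixed delay.

\section{Sparse Anytime Codes}
\label{sec: results}

\subsection{A Necessary Condition}
Suppose first that $H_0$ is the identity on the parity positions and that all later blocks vanish there, as for the protographs of \cite{Tarable}. A single message bit then produces at most $1+s(d)$ ones in $d$ steps, so linear distance needs linearly many taps. Once parity bits are fed back into later checks, the rows can multiply each other's effect. The argument of \cite{MD,SV} limits how much this can gain.

\begin{thm}[Necessary Condition]
\label{thm: necessary}
If a time-invariant code satisfies \eqref{eq: anytime} under some decoder, over a channel with $0<\zeta<1$, then for all $d$
\begin{align*}
\prod_{i=1}^r s_i(d)\ge\frac{n\beta d-\log(4\eta)}{2\log(1/\zeta)}.
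\end{align*}
In particular, $s(d)=\Omega(d^{1/r})$.
\end{thm}
\begin{IEEEproof}
Let $H(D)=\sum_\tau H_\tau D^\tau$. Let $I$ consist of $r$ columns on which $H_0$ is invertible and one further column. For $\nu\in I$, let component $\nu$ of $c(D)$ be the determinant of $H(D)$ on the columns $I\setminus\{\nu\}$. Set the other components to zero. Each entry of $H(D)c(D)$ is a determinant with a repeated row. So $c$ is a codeword, and $c_0\ne0$.

Expand the $r+1$ determinants into monomials. A term of degree less than $d$ arises from choosing one tap of delay less than $d$ in each row, and the columns of these taps determine $\nu$. Hence $(c_0,\ldots,c_{d-1})$ has at most $\Pi=\prod_i s_i(d)$ ones.

Let $f_0,f_1$ be the densities of the first $nd$ channel outputs under the codewords $0$ and $c$, whose messages $b_0$ differ. The two probabilities of decoding $b_0$ wrongly at time $d-1$ sum to at least
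\begin{align*}
\int\min(f_0,f_1)\ge\frac12\Bigl(\int\sqrt{f_0f_1}\Bigr)^2\ge\frac12\zeta^{2\Pi},
\end{align*}
by the Cauchy--Schwarz inequality. By \eqref{eq: anytime}, they sum to at most $2\eta2^{-n\beta d}$.
\end{IEEEproof}

\subsection{A Sufficient Condition}

\begin{thm}[Sufficient Condition]
\label{thm: sufficient}
Let $\sigma_1,\ldots,\sigma_r>0$ with $\sum_i\sigma_i>1$. For every channel with $C>k/n$, there is a time-invariant code with
\begin{align*}
s_i(d)=O(d^{\sigma_i}),\quad 1\le i\le r,
\end{align*}
that is $(k/n,\beta)$-anytime reliable under maximum likelihood decoding, for some $\beta>0$.
\end{thm}

Theorems \ref{thm: necessary} and \ref{thm: sufficient} answer our question. If $k/n<C<1$, the infimum of those $\sigma$ for which some anytime reliable time-invariant code has $s(d)=O(d^\sigma)$ is
\begin{align*}
\sigma^*=\frac1{n-k}.
\end{align*}
For instance, the simulations in \cite{SH} include the case $n=15$, $k=3$, with erasure probability $0.3$. The codes used there have exponent $1$, whereas $\sigma^*=1/12$.

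Theorem \ref{thm: sufficient} rests on a statement that involves no channel.

\begin{thm}[Sparse Extension]
\label{thm: extension}
Let $\sigma_1,\ldots,\sigma_r>0$ with $\sum_i\sigma_i>1$. There is a $\delta>0$, depending only on $n$ and the $\sigma_i$, with the following property. Every finite sequence $H_0,\ldots,H_{T-1}$ with $H_0$ of rank $r$ extends to a time-invariant code such that, for all sufficiently large $d$,
\begin{align*}
w(d)\ge\delta d\quad\text{and}\quad s_i(d)\le nd^{\sigma_i},\ \ 1\le i\le r.
\end{align*}
\end{thm}

Here is an outline of the proofs. We write delays in a mixed radix and deal the digit positions out to the rows in rotation, as in the thin additive bases of Raikov and St\"ohr \cite{HR}. A row has taps only at delays that use its own digits, apart from a range of low digits shared by all rows. Each row will force a nonzero symbol of a codeword to spread over a constant fraction of the values of that row's digits. The $r$ rows together then spread it over a constant fraction of all times, as in a product code \cite{Elias}.

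The spreading is the difficult part. Because of carries, the checks of a row do not split into separate component codes. Moreover, a codeword may be periodic, or otherwise of low complexity, near the symbol in question. Its checks are then highly dependent, and the usual union bound fails. We overcome this by showing that only about $2^{m/4}$ suitably chosen sparse patterns impose $m$ independent conditions on the taps. Finally, since $\delta$ does not depend on $T$, a long dense prefix can be used to reach capacity.

\subsection{A Comment on Stabilizability}
The sufficient conditions for mean square stabilization in \cite[Section V]{SH} ask that $nR$ and $n\beta$ exceed constants determined by the plant. Theorem \ref{thm: sufficient} guarantees only a small $\beta$. The next result shows that sparse codes meet those conditions whenever the channel can be used often enough in each time step.

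\begin{thm}[Many Channel Uses per Step]
\label{thm: large}
Fix a channel, $0<R_0<C$ and $\sigma>0$. There is a $\beta>0$ such that, for every sufficiently large $n$, some time-invariant code with $n$ bits per step, rate $R\ge R_0$ and $s(d)=O(d^\sigma)$ is $(R,\beta)$-anytime reliable. The implied constant may depend on $n$.
\end{thm}

\section{A Random Parity Check on a Lattice}
\label{sec: lattice}
Fix a dimension $\rho$. We use two lemmas that are proved in the Appendix. For a finite set $E\subset\Z^\rho$ and $0<\theta<1$, let $E^\theta$ be the union of all boxes $B$ with $|E\cap B|>\theta|B|$. Clearly $E\subseteq E^\theta$. The first lemma is a weak form of the strong maximal theorem \cite{JMZ}.

\begin{lem}[Covering]
\label{lem: covering}
$|E^\theta|\le K(\rho,\theta)|E|$, where $K(\rho,\theta)$ depends only on $\rho$ and $\theta$.
\end{lem}

Let $Q=\prod_{i=1}^\rho[0,L_i)$ and $S=\prod_{i=1}^\rho[0,L_i')$, where $L_i\le L_i'\le2L_i$, and let $N=Q+S$. The \emph{Hankel matrix} of an array $u:N\to\F^n$ has rows indexed by $x\in S$ and columns by $(a,\nu)\in Q\times\{1,\ldots,n\}$. Its entry is component $\nu$ of $u(x+a)$. We call its rank the \emph{rank of $u$}. The array is \emph{$\theta$-thin} if it is nonzero at no more than $\theta|B|$ points of $B$, for every box $B\subseteq N$ that contains a corner of $N$.

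\begin{lem}[Counting]
\label{lem: counting}
There is a $\theta\in(0,1)$, depending only on $\rho$ and $n$, such that the number of nonzero $\theta$-thin arrays on $N$ of rank $m$ is zero for $m<64$ and at most $2^{m/4}$ for $m\ge64$.
\end{lem}

The constants do not depend on the side lengths. Now let $\e$ be the last unit vector of $\Z^\rho$, and put
\begin{align*}
A=Q\cup(Q+\e),\qquad\Omega=\prod_{i=1}^\rho[-3L_i,3L_i].
\end{align*}
In the application, the face $A\setminus Q$ will hold the taps that have already been chosen.

\begin{lem}[Local Density]
\label{lem: density}
There is a $\gamma_0>0$, depending only on $\rho$ and $n$, for which the following holds. Suppose that $L_\rho\ge2+2\log(n|Q|)$. Let $g:A\to\F^n$ be fixed arbitrarily on $A\setminus Q$, and independent and uniform on $Q$. Then, with probability at least $3/4$, every $u:\Z^\rho\to\F^n$ with $u(0)\ne0$ and
\begin{align}
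\label{eq: lattice}
\sum_{a\in A}g(a)\cdot u(x+a)=0\quad\text{for all }x\in\Omega
\end{align}
is nonzero at $\gamma_0|Q|$ or more points of $\Omega$.
\end{lem}
\begin{IEEEproof}
Take $\theta$ from Lemma \ref{lem: counting} and let
\begin{align*}
1/\gamma_0=2^\rho K(\rho,\theta)K(\rho,2^{-\rho}).
\end{align*}
For $0\le j\le L_\rho$, define
\begin{align*}
S_j=\prod_{i<\rho}[0,L_i)\times[0,L_\rho+j),\qquad N_j=Q+S_j.
\end{align*}
Note that $S_{j-1}+A=N_j$ for $j\ge1$. Suppose that $u$ violates the conclusion. We will find a translate of some $N_j$ on which $u$ is thin and whose last layer at most doubles the rank.

\emph{Placing the window.} Let $E$ be the support of $u$ in $\Omega$, so that $|E|<\gamma_0|Q|$. Put $E_1=E^\theta$ and $E_2=(E_1)^{2^{-\rho}}$. Lemma \ref{lem: covering} gives $|E_2|<2^{-\rho}|Q|$. Hence there is a $y\in-Q$ such that no corner of $y+N_0$ lies in $E_2$.

Each box $y+N_j$ contains $0$ and lies in $\Omega$. Let $u_j(x)=u(y+x)$ for $x\in N_j$, and let $m_j$ be the rank of $u_j$. Increasing $j$ adds rows to the Hankel matrix, so
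\begin{align*}
1\le m_0\le m_1\le\cdots\le m_{L_\rho}\le n|Q|.
\end{align*}

\emph{Choosing its height.} Call $j$ \emph{clean} if no corner of $y+N_j$ lies in $E_1$. In that case $u_j$ is $\theta$-thin. As $j$ increases, the lower corners stay fixed outside $E_1$, and at most $2^{\rho-1}$ upper corners move in the direction $\e$. Each upper corner starts outside $E_2$, so at most $2^{-\rho}J$ of its first $J$ positions lie in $E_1$. Thus at least half the indices in $[0,J)$ are clean, for every $J\le L_\rho+1$.

Call $j\ge1$ \emph{good} if it is clean and $m_j\le2m_{j-1}$. If no index below $J$ is good, the rank doubles at every clean index in $[1,J)$, and so $m_{J-1}\ge2^{J/2-1}$. For $J=L_\rho+1$ this exceeds $n|Q|$. A good index therefore exists, and the first one satisfies $j\le2+2\log m_j\le2m_j$.

\emph{The union bound.} We have found integers $m$ and $1\le j\le2m$, and a nonzero $\theta$-thin array $v=u_j$ on $N_j$ of rank $m$, such that the restriction of $v$ to $N_{j-1}$ has rank at least $m/2$ and
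\begin{align*}
\sum_{a\in A}g(a)\cdot v(x+a)=0\quad\text{for all }x\in S_{j-1}.
\end{align*}
These equations do not involve $y$. For fixed $j$ and $v$, they form an affine system in the values of $g$ on $Q$, whose matrix is the Hankel matrix of that restriction. They hold with probability at most $2^{-m/2}$. By Lemma \ref{lem: counting}, the probability that a violating $u$ exists is at most
\begin{align*}
\sum_{m\ge64}2m\,2^{m/4}\,2^{-m/2}<\frac14.
\end{align*}
\end{IEEEproof}

\section{Proof of Theorem \ref{thm: extension}}
\label{sec: construction}

\subsection{The Positions of the Taps}
Let $\mu_i=\sigma_i/(\sigma_1+\cdots+\sigma_r)$, so that $\mu_i<\sigma_i$. Choose $\lambda>1$ close to $1$, and then an integer $M\ge1$, such that
\begin{align}
\label{eq: lambda}
\lambda\mu_i+\lambda^{1-M}<\sigma_i\quad\text{for all }i.
\end{align}
Put $\rho=M+1$. For $j=qr+i$, with $q\ge0$ and $1\le i\le r$, we say that row $i$ \emph{owns} $j$, and we set
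\begin{align*}
B_j=2^{\lceil\mu_i\lambda^q\rceil},\qquad\alpha_j=B_1B_2\cdots B_{j-1}.
\end{align*}
Every nonnegative integer has a unique expansion $\sum_{j\ge1}a_j\alpha_j$ with digits $a_j\in[0,B_j)$. For $j>Mr$, let $W_j=\alpha_{j-Mr+1}$ and define a box in $\Z^\rho$ and a linear map $\Z^\rho\to\Z$ by
\begin{align*}
A_j&=[0,W_j)\times[0,B_{j-(M-1)r})\times\cdots\times[0,B_j),\\
\pi_j(x)&=x_1+\sum_{l=0}^{M-1}x_{\rho-l}\,\alpha_{j-lr},
\end{align*}
where the indices of the $B$'s in $A_j$ increase in steps of $r$.

The map $\pi_j$ is injective on $A_j$. Its image $G_j=\pi_j(A_j)$ consists of the integers in $[0,\alpha_{j+1})$ whose digits vanish at all positions in $(j-Mr,j]$ that row $i$ does not own. It follows that $G_j\subseteq G_{j+r}$. Leaving the low digits unrestricted is what keeps the dimension $\rho$ bounded.

Let $\Lambda_q=(\lambda^q-1)/(\lambda-1)$. Then $\log\alpha_j\ge\Lambda_q$, while
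\begin{align*}
\log|G_j|\le(\Lambda_{q-M+1}+j)+(\mu_i\Lambda_{q+1}+M).
\end{align*}
The right side, divided by $\Lambda_q$, tends to the left side of \eqref{eq: lambda}. Also, $B_j$ is doubly exponential in $q$ and $\log\alpha_{j+1}$ is only exponential. So we can fix $j_0>Mr$ such that, for all $j\ge j_0$,
\begin{gather}
|G_j|\le\alpha_j^{\sigma_i},\qquad W_j\ge\max(T,6),\label{eq: size}\\
B_j\ge\max\{3+2\log(n\alpha_{j+1}),\ 4\rho r+2\}.\label{eq: radix}
\end{gather}

Set $H_\tau=0$ for $T\le\tau<\alpha_{j_0}$. For $j\ge j_0$, \emph{stage $j$} defines the blocks with $\tau\in[\alpha_j,\alpha_{j+1})$. It assigns values to $h_i(\tau)$ for $\tau\in G_j\cap[\alpha_j,\alpha_{j+1})$, where $i$ owns $j$, and sets everything else in these blocks to zero.

Whatever the values, all taps of row $i$ at delays below $\alpha_{j+r}$ lie in $G_j$. Given $i$ and a large $d$, take the $j$ owned by $i$ with $\alpha_j<d\le\alpha_{j+r}$. Then \eqref{eq: size} gives
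\begin{align*}
s_i(d)\le n|G_j|\le nd^{\sigma_i},
\end{align*}
as required. It also follows that every codeword satisfies
\begin{align}
\label{eq: chi}
\chi_j(c,t)\triangleq\sum_{\tau\in G_j}h_i(\tau)\cdot c_{t-\tau}=0\quad\text{for }t<\alpha_{j+r}.
\end{align}

\subsection{The Values of the Taps}
Let $F_j=|G_j|/B_j$. Let $\Omega_j$ be the set of $x\in\Z^\rho$ in which each coordinate has absolute value at most three times the number of points on the corresponding side of $A_j$. On $\Omega_j$ we have $|\pi_j(x)|\le3\rho\alpha_{j+1}$.

\begin{lem}[One Stage]
\label{lem: stage}
There is a $\gamma>0$, depending only on $\rho$ and $n$, with the following property. Fix the stages before $j$ arbitrarily and choose the values of stage $j$ independently and uniformly. With probability at least $1/2$, both statements below hold for every $c:\Z\to\F^n$.
\begin{enumerate}
\item[(a)] Suppose that $c_t=0$ for $t<0$, that $c_0\ne0$, and that $\chi_j(c,t)=0$ for all $t<\alpha_{j+1}$. Then, for each $1\le\ell<B_j$, at least $\gamma\ell F_j$ points $x\in\Omega_j$ have $c_{\pi_j(x)}\ne0$ and $\pi_j(x)<(\ell+1)\alpha_j$.
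\item[(b)] Suppose that $c_t\ne0$ for some $t$, and that $\chi_j(c,t')=0$ for all $t'\le t+4\rho\alpha_{j+1}$. Then at least $\gamma|G_j|$ points $x\in\Omega_j$ have $c_{t+\pi_j(x)}\ne0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Take $\gamma\le\min(\gamma_0,1)/2$ so small that $2^{\rho+1}\ent(\gamma)+n\gamma\le1/2$.

For (a), fix $\ell$ and let $U=G_j\cap[0,(\ell+1)\alpha_j)$. Exactly $V=\ell F_j$ elements of $U$ are at least $\alpha_j$. The checks at these $V$ times involve $c$ only on
\begin{align*}
X=(U-U)\cap[0,\infty)\subseteq\pi_j(\Omega_j)\cap[0,(\ell+1)\alpha_j).
\end{align*}
Since $U$ is the injective image of a box, $|X|\le2^\rho|U|\le2^{\rho+1}V$. So there are at most $2^{V/2}$ assignments on $X$ with fewer than $\gamma V$ nonzero symbols.

Fix such an assignment with $c_0\ne0$. The check at time $\tau$ is $h_i(\tau)\cdot c_0$ plus terms that involve earlier taps. The $V$ checks therefore hold with probability $2^{-V}$. As $F_j\ge W_j\ge6$, statement (a) fails with probability at most $\sum_{\ell\ge1}2^{-\ell F_j/2}<1/4$.

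For (b), let $a^*$ be the largest corner of $A_j$, and put
\begin{align*}
g(a)=h_i\bigl(\pi_j(a^*-a)\bigr),\qquad u(x)=c_{t+\pi_j(x)}.
\end{align*}
The values of $g$ chosen in stage $j$ are those on $Q=\{a\in A_j:a_\rho<B_j-1\}$. By \eqref{eq: radix}, Lemma \ref{lem: density} applies with $A=A_j$, and its box $\Omega$ lies in $\Omega_j$. The left side of \eqref{eq: lattice} equals $\chi_j(c,t')$ at
\begin{align*}
t'=t+\pi_j(x)+\pi_j(a^*)\le t+4\rho\alpha_{j+1}.
\end{align*}
Since $\gamma_0|Q|\ge\gamma|G_j|$, statement (b) fails with probability at most $1/4$.
\end{IEEEproof}

Statements (a) and (b) do not depend on later stages. We choose the stages one after another so that both hold for every $j\ge j_0$. This defines the code.

\subsection{The Column Distance}
Let $c$ be a codeword with $c_0\ne0$, and put $K=4\rho r$. Suppose first that, for some $J\ge j_0+r$,
\begin{align}
\label{eq: range}
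(K+2)\alpha_J\le d\le\alpha_{J+1}.
\end{align}
Let $\ell=\lfloor d/\alpha_J\rfloor-K-1$. Then $1\le\ell<B_J$ and $d\le(K+3)\ell\alpha_J$.

Use (a) for stage $J$ to choose $x^{(J)}\in\Omega_J$. This gives a time $\pi_J(x^{(J)})<(\ell+1)\alpha_J$ at which $c$ is nonzero. For $j=J-1,\ldots,J-r+1$ in turn, use (b) at the current time to choose $x^{(j)}\in\Omega_j$, and add $\pi_j(x^{(j)})$ to the current time.

Each of these steps advances the time by at most $3\rho\alpha_J$. All times visited, and all times $t'$ needed in (b), are therefore less than
\begin{align*}
(\ell+1+K)\alpha_J\le d\le\alpha_{J+1}\le\alpha_{j+r}.
\end{align*}
So the hypotheses of (a) and (b) follow from \eqref{eq: chi}. We obtain at least
\begin{align}
\label{eq: tuples}
\gamma^r\ell F_J\prod_{j=J-r+1}^{J-1}|G_j|
\end{align}
tuples $(x^{(j)})_{J-r<j\le J}$ for which $t=\sum_j\pi_j(x^{(j)})$ satisfies $c_t\ne0$ and $0\le t<d$.

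It remains to bound the number of tuples with a given $t$. For each $j<J$, fix the first coordinate of $x^{(j)}$, in at most $7W_j$ ways. The $r$ maps $\pi_j$ together use each digit position in $(J-Mr,J]$ exactly once. So the remaining coordinates solve an equation
\begin{align*}
y_0+\sum_{m=J-Mr+1}^{J}y_m\alpha_m=\text{constant},
\end{align*}
with $|y_0|\le3\alpha_{J-Mr+1}$ and $|y_m|\le3B_m$. Reduce it modulo $\alpha_{J-Mr+1},\ldots,\alpha_J$ in turn. Each of the first $Mr$ unknowns has at most $7$ possible values given the earlier ones, and $y_J$ is then determined. Hence at most $7^{\rho r}\prod_{j=J-r+1}^{J-1}W_j$ tuples give the same $t$.

We divide \eqref{eq: tuples} by this number and use the identity
\begin{align*}
F_J\prod_{j=J-r+1}^{J-1}\frac{|G_j|}{W_j}=W_J\prod_{m=J-Mr+1}^{J-1}B_m=\alpha_J.
\end{align*}
The result is $w(d)\ge\gamma^r7^{-\rho r}\ell\alpha_J\ge\delta'd$, where $\delta'=\gamma^r7^{-\rho r}/(K+3)$.

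Any other large $d$ satisfies $\alpha_J<d<(K+2)\alpha_J$ for some large $J$. By \eqref{eq: radix}, the delay $\alpha_J$ satisfies \eqref{eq: range} with $J-1$ in place of $J$. So $w(d)\ge w(\alpha_J)\ge\delta'd/(K+2)$. Theorem \ref{thm: extension} follows with $\delta=\delta'/(K+2)$, which does not depend on $T$ or on the given blocks. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm: sufficient} and \ref{thm: large}}
\label{sec: reliability}
A small linear distance by itself gives reliability only over very good channels. To reach capacity, we let a dense prefix keep the set of plausible codewords small over a slightly worse channel, and let the distance separate the members of that set. The principle that list decoding and distance together give unique decoding is known for block codes \cite{PSW}. We implement it with Gallager's bound \cite{Gallager}.

For $0<\omega\le1$, put $\xi=1/(1+\omega)$ and
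\begin{align*}
E_0(\omega)=-\log\int\Bigl(\tfrac12p_0^\xi+\tfrac12p_1^\xi\Bigr)^{1+\omega}.
\end{align*}
Since $E_0(\omega)/\omega\to C$ as $\omega\to0$ \cite[Section 5.6]{Gallager}, we can fix $\omega$ with $E_0(\omega)>\omega R$. Let $\bar p=(p_0+p_1)/2$ and $p_x'=(1-\epsilon)p_x+\epsilon\bar p$. By dominated convergence, we can fix $0<\epsilon<1$ such that the corresponding quantity $E_0'$ for the channel $p'$ also exceeds $\omega R$.

Put $\phi=(p_1/p_0)^\xi$ and $\phi'=(p_1'/p_0')^\xi$. We write $l\in c$ if bit $l$ of the word $c$ is one. For independent $z_l'$ with density $p_0'$, define
\begin{align*}
\Phi_d=\E\Bigl(\sum_{c\in\C_d}\prod_{l\in c}\phi'(z_l')\Bigr)^\omega.
\end{align*}

\subsection{Using the Distance}
\begin{lem}
\label{lem: degrade}
There is a $\kappa\in(0,1)$, independent of the code, such that $P^e_{t,d}\le\kappa^{\omega w(d)}\Phi_d$ under maximum likelihood decoding.
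\end{lem}
\begin{IEEEproof}
Counting ties as errors, we may assume by linearity and symmetry that zero is sent. The outputs $z_l$ then have density $p_0$. By time invariance, the words of $\C_{t+1}$ that first become nonzero at time $t-d+1$ are the shifts of the words $c\in\C_d$ with $c_0\ne0$. One of them must be at least as likely as zero, so
\begin{align}
\label{eq: gallager}
P^e_{t,d}\le\E\Bigl(\sum_{c\in\C_d,\,c_0\ne0}\ \prod_{l\in c}\phi(z_l)\Bigr)^\omega.
\end{align}

Form $z_l'$ by replacing $z_l$, with probability $\epsilon$, by an independent sample from $\bar p$. Let $\zeta_\xi=\int p_0^{1-\xi}p_1^\xi$, which is less than $1$ because $C>0$. With all densities evaluated at $z_l'$,
\begin{align*}
p_0'\,\E[\phi(z_l)\mid z_l']&=(1-\epsilon)p_0^{1-\xi}p_1^\xi+\epsilon\zeta_\xi\bar p\\
&\le(p_0')^{1-\xi}(p_1')^\xi-\epsilon(1-\zeta_\xi)\bar p\\
&\le\kappa\,(p_0')^{1-\xi}(p_1')^\xi,
\end{align*}
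where $\kappa=1-\epsilon(1-\zeta_\xi)/2$. The first inequality is H\"older's, and the second uses $p_x'\le2\bar p$. Thus $\E[\phi(z_l)\mid z_l']\le\kappa\phi'(z_l')$.

Now condition on $z'$ in \eqref{eq: gallager} and apply Jensen's inequality. The $z_l$ are conditionally independent, and each word in the sum has at least $w(d)$ ones. The lemma follows.
\end{IEEEproof}

\subsection{Choosing the Prefix}
\begin{lem}
\label{lem: prefix}
There is a constant $K_0$ such that, for every $T$, there are blocks $H_0,\ldots,H_{T-1}$, with $H_0$ of rank $r$, all of whose extensions satisfy $\Phi_d\le K_0^{1+d/T}$ for all $d$.
\end{lem}
\begin{IEEEproof}
Fix $H_0$ of rank $r$ and choose $H_1,\ldots,H_{T-1}$ uniformly. A word of $t\le T$ steps with $c_0\ne0$ lies in $\C_t$ with probability at most $2^{-r(t-1)}$. By symmetry of the channel,
\begin{align*}
\E\bigl(1+\phi'(z_l')\bigr)^\omega=\frac12\int\bigl((p_0')^\xi+(p_1')^\xi\bigr)^{1+\omega}=2^{\omega-E_0'}.
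\end{align*}
Split the sum in $\Phi_T$ by the first nonzero time. Since $x^\omega$ is subadditive and concave, the mean of $\Phi_T$ is at most
\begin{align*}
1+\sum_{t\ge1}2^{-\omega r(t-1)}2^{nt(\omega-E_0')}\triangleq K_0.
\end{align*}
This is finite because $E_0'>\omega R$. Fix blocks with $\Phi_T\le K_0$.

We claim that $\Phi_{d+T}\le\Phi_d\Phi_T$ for every extension. For a coset $V$ of $\C_T$ in $\F^{nT}$, let $f_V(z)=\sum_{c\in V}p'(z|c)^\xi$, where $z$ is a block of $nT$ outputs. The continuations of a word of $\C_d$ by $T$ steps form such a coset. Condition on the first $nd$ outputs in $\Phi_{d+T}$ and factor out the $\omega$th power of the sum over $\C_d$. Since $1-\xi\omega=\xi$, what remains is $\int p'(z|0)^\xi f(z)^\omega dz$, where $f$ is a convex combination of the $f_V$.

Applying the channel involution on the support of a word $c\in\C_T$ leaves $f$ unchanged and turns $p'(z|0)$ into $p'(z|c)$. Averaging over $c$ gives
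\begin{align*}
\int p'(z|0)^\xi f^\omega=\frac1{|\C_T|}\int f_{\C_T}f^\omega\le\frac{\|f_{\C_T}\|_{1+\omega}^{1+\omega}}{|\C_T|}=\Phi_T.
\end{align*}
The inequality follows from those of H\"older and Minkowski, since all $f_V$ have the same norm by symmetry. The last equality is the first one with $f=f_{\C_T}$. This proves the claim.

Finally, $\Phi_d\le\Phi_T$ for $d\le T$, since a shift embeds $\C_d$ in $\C_T$. The lemma follows by induction.
\end{IEEEproof}

To prove Theorem \ref{thm: sufficient}, take $\delta$ from Theorem \ref{thm: extension}, and define $\beta$ by
\begin{align*}
n\beta=\tfrac12\,\omega\delta\log(1/\kappa).
\end{align*}
Choose $T$ with $(\log K_0)/T\le n\beta$. Extend the blocks of Lemma \ref{lem: prefix} by Theorem \ref{thm: extension}. For all large $d$ and all $t\ge d-1$, Lemma \ref{lem: degrade} gives
\begin{align*}
P^e_{t,d}\le\kappa^{\omega\delta d}K_0^{1+d/T}\le K_02^{-n\beta d}.
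\end{align*}
This completes the proof. \hfill$\blacksquare$

\subsection{Many Channel Uses per Step}
Theorem \ref{thm: large} follows by concatenation. Choose $R_1\in(R_0,C)$ and integers $n_0>r_0>1/\sigma$ with $R_1(1-r_0/n_0)>R_0$. Theorem \ref{thm: extension} gives an outer code with $n_0$ bits and $r_0$ checks per step, $O(d^\sigma)$ taps, and $w(d)\ge\delta d$ for large $d$. Run $q=\lfloor nR_1/n_0\rfloor$ copies of it in parallel.

There is an $E>0$ such that, for all large $n$, some systematic linear code of length $n$ and dimension $qn_0$ has error probability at most $2^{-nE}$ for every codeword \cite[Section 6.2]{Gallager}. Apply it to the $qn_0$ outer bits of each step. The result is a time-invariant code whose rate exceeds $R_0$ for large $n$. The outer checks act on the systematic positions and the inner checks occur only in $H_0$. So $H_0$ has full rank and $s(d)=O(d^\sigma)$.

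Decode each inner word, and then choose the $q$ outer codewords that jointly disagree with these decisions in the fewest time steps. If the earliest error is at a large delay $d$, at least $\delta d/2$ of the last $d$ inner decisions are wrong. This has probability at most $2^d2^{-nE\delta d/2}$. So $\beta=E\delta/4$ works for all large $n$. \hfill$\blacksquare$

\section{Conclusion}
Over a noisy symmetric channel and at any rate below capacity, the sparsity exponent of time-invariant anytime reliable codes is $1/(n-k)$. The determinant bound is thus the only obstruction at the level of exponents.

Several finer questions are not settled here. Our $\delta$ and $\beta$ tend to zero as $\sum_i\sigma_i$ decreases to $1$, and we do not know whether $s(d)=O(d^{1/(n-k)})$ is attainable when $n-k\ge2$. Nor do we know whether sparse codes can match the reliability exponents of the dense ensemble. Finally, our taps lie on prescribed sets of delays, and each random stage must pass a test for which we have no efficient algorithm. It would be interesting to know whether the ensemble of \cite{SH}, with $p$ simply decaying like $\tau^{\sigma-1}$ in block $\tau$, is almost surely anytime reliable for $1/(n-k)<\sigma<1$.

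\appendix

\subsection{The Covering Lemma}
We prove Lemma \ref{lem: covering} by induction on $\rho$. For $\rho=1$, only finitely many intervals have density above $\theta$. A minimal subfamily with the same union covers each point at most twice. So $|E^\theta|\le2|E|/\theta$.

For $\rho>1$, apply this enlargement with threshold $\theta/2$ on every line parallel to the first axis. The resulting set $E'$ has at most $4|E|/\theta$ points. Suppose that $E$ has density above $\theta$ in a box $I\times B'$. Then more than a fraction $\theta/2$ of the segments $I\times\{y\}$, $y\in B'$, have density above $\theta/2$, and these segments lie in $E'$. Hence $E'$ has density above $\theta/2$ in every slice $\{x\}\times B'$, $x\in I$. The induction hypothesis, applied in each hyperplane, gives the lemma with $K(\rho,\theta)=(4/\theta)K(\rho-1,\theta/2)$. \hfill$\blacksquare$

\subsection{Counting Thin Arrays}
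We prove Lemma \ref{lem: counting}. In one dimension the number of Hankel matrices of a given rank is known exactly (see, e.g., \cite{GGR}). Here we need to locate, in any dimension, $O(m)$ entries that determine an array of rank $m$. Step 2 below uses the agreement argument behind Sakata's algorithm \cite{Sakata} and Feng--Rao majority voting \cite{FR}.

Consider first a scalar array $u:N\to\F$ of rank at most $m$, where $m\ge1$. Order $\Z^\rho$ lexicographically. Let $\Delta_Q(u)\subseteq Q$ index the columns of the Hankel matrix that are not combinations of earlier columns. Define $\Delta_S(u)\subseteq S$ in the same way for rows. Both sets have at most $m$ elements.

A \emph{type} is a pair $(v,\ell)$, where $v$ selects the lower or upper end in each coordinate and $\ell\in\Z_{\ge0}^\rho$. Write $|\ell|=\sum_i\ell_i$. For a box $X$, let $X(v,\ell)$ consist of the points of $X$ whose $i$th coordinate is at distance less than $2^{\ell_i}$ from the selected end, for every $i$. This is a box with at most $2^{|\ell|}$ points, and it contains a corner of $X$. Put
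\begin{align*}
Y(v,\ell)=|\Delta_Q(u)\cap Q(v,\ell)|+|\Delta_S(u)\cap S(v,\ell)|.
\end{align*}
The type is \emph{heavy} for $u$ if $Y(v,\ell)\ge\frac123^{-\rho}2^{|\ell|}$.

\emph{Step 1: the heavy types have small total volume.} We show that
\begin{align}
\label{eq: heavy}
\sum_{(v,\ell)\text{ heavy}}2^{|\ell|}\le K_1m,\qquad K_1=16\cdot288^\rho.
\end{align}
Fix $v$. Each element of $\Delta_Q(u)$, and each element of $\Delta_S(u)$, has a coordinatewise least $\ell$ for which it is counted in $Y(v,\ell)$. Let $Z(\ell)$ be the number of elements for which this least index is $\ell$. Then $\sum_\ell Z(\ell)\le2m$ and $Z(\ell)\le2\cdot2^{|\ell|}$. Also $Y(v,\ell)=\sum_{\ell'\le\ell}Z(\ell')$, where $\le$ is coordinatewise. Hence
\begin{align*}
2^{-|\ell|/2}Y(v,\ell)\le\sum_{\ell'\le\ell}2^{-|\ell-\ell'|/2}\sqrt{2Z(\ell')}.
\end{align*}
The right side is a convolution whose kernel has sum $(1-2^{-1/2})^{-\rho}\le4^\rho$. Young's inequality gives
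\begin{align*}
\sum_\ell2^{-|\ell|}Y(v,\ell)^2\le16^\rho\cdot4m.
\end{align*}
A heavy type contributes at least $\frac149^{-\rho}2^{|\ell|}$ to this sum. Summing over the $2^\rho$ choices of $v$ proves \eqref{eq: heavy}.

\emph{Step 2: the heavy boxes determine the array.} Suppose that two scalar arrays $u,u'$ agree on $N(v,\ell)$ for every type that is heavy for either of them. We show that $u=u'$.

Otherwise, let $b$ be the first point at which they differ. In coordinate $i$, let $v_i$ be a nearest end of $N$, let $e_i-1$ be the distance of $b_i$ from it, and put $\ell_i=\lceil\log e_i\rceil$. Then $b\in N(v,\ell)$, so this type is heavy for neither array.

Since $e_i\le(L_i+L_i')/2\le3L_i/2$, the number of representations $b=a+x$ with $a\in Q$ and $x\in S$ is
\begin{align*}
\prod_i\min(e_i,L_i)\ge\prod_i\frac{2e_i}3\ge3^{-\rho}2^{|\ell|}.
\end{align*}
In each of them, the distances of $a_i$ and $x_i$ from the selected ends of $Q$ and $S$ add up to $e_i-1$. So $a\in Q(v,\ell)$ and $x\in S(v,\ell)$. Fewer than half of the representations have $a\in\Delta_Q(u)$, and fewer than half have $x\in\Delta_S(u')$. Fix one with $a\notin\Delta_Q(u)$ and $x\notin\Delta_S(u')$.

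There are then functions $f:Q\to\F$ and $f':S\to\F$, whose last nonzero values are at $a$ and $x$ respectively, such that
\begin{align*}
\sum_{a'\in Q}f(a')u(x'+a')&=0\quad\text{for all }x'\in S,\\
\sum_{x'\in S}f'(x')u'(x'+a')&=0\quad\text{for all }a'\in Q.
\end{align*}
It follows that
\begin{align*}
\sum_{a',x'}f(a')f'(x')\,(u-u')(x'+a')=0.
\end{align*}
The term $(a',x')=(a,x)$ equals $1$. In every other term with $f(a')f'(x')\ne0$, the point $x'+a'$ precedes $b$, so the term vanishes. This is a contradiction.

\emph{Step 3: the count.} By Step 2, a scalar array is determined by its heavy types and its values on the corresponding boxes of $N$. By \eqref{eq: heavy}, the heavy types form a subset of a fixed set of at most $2^\rho(1+\log(K_1m))^\rho$ types. Given this subset, a $\theta$-thin array with $\theta\le1/2$ has at most $2^{\ent(\theta)K_1m}$ possible assignments on those boxes.

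Each component of a $\theta$-thin array $N\to\F^n$ of rank $m$ is $\theta$-thin and has rank at most $m$. So the logarithm of the number of such arrays is at most
\begin{align}
\label{eq: count}
n2^\rho\bigl(1+\log(K_1m)\bigr)^\rho+n\ent(\theta)K_1m.
\end{align}
Choose $m_*\ge64$ such that the first term is at most $m/8$ for all $m\ge m_*$. Then choose $\theta>0$ with $n\ent(\theta)K_1\le1/8$ and $\theta K_1m_*<1$.

For $m\ge m_*$, the quantity \eqref{eq: count} is at most $m/4$. For $m<m_*$, every heavy box of every component has fewer than $1/\theta$ points, so a thin array vanishes on it. The zero array has no heavy types, and Step 2 with $u'=0$ shows that every component is zero. \hfill$\blacksquare$

\end{document}
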